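# Connected Cooperative Coverage in Narrow Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coverage of a topologic graph by UAVs that must stay connected to a base, when moves are symmetric, hovering is allowed and the pathwidth is bounded. We prove that bounded coverage is NP-complete for two UAVs on graphs of pathwidth two. We then consider corridors, which repeat a finite pattern m times and in which only the base has long-range links. Whether three UAVs cover all the corridors of a given pattern is undecidable, whereas the question is decidable for two UAVs. Both hardness results hold for neighbor-communicable graphs. For such corridors we also prove that the required fleet is either bounded or at least linear in m, and that the two cases can be told apart effectively. Without neighbor-communicability, the fleet can grow as Θ(m^{1/k}) for every integer k ≥ 2.

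## 1 Introduction

Fleets of UAVs are often sent to inspect long and narrow places, such as a street, a tunnel or a row of warehouses. A UAV on the main axis sees the base and can send its data there. A UAV in a side room needs other UAVs as relays. Such places are often repetitive, and an operator would like to size the fleet once for all lengths.

Charrier, Schwarzentruber and Soulier [CSS18] formalized these missions on topologic graphs. They proved that the existence of a covering plan (**Coverage**) is PSPACE-complete and that its bounded version (**bCoverage**) is NP-complete. Both results hold for neighbor-communicable graphs, in which adjacent regions can always communicate.

Their reductions use a fleet that grows with the input, and they point to two ways of obtaining better algorithms. The first is to take the treewidth and the number of UAVs as parameters. The second is to treat connected coverage as a fragment of parametrized verification [Rub15], where a property is checked on a whole class of graphs at once. Both look promising: for a fixed fleet, a search of the configurations solves **Coverage** in polynomial time.

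This paper shows where these two approaches stop. Throughout, moves are symmetric and UAVs may hover. As classes of graphs we take *corridors*: a finite pattern is repeated along a line, and all edges are local except the communication links to the base. Our results are the following.

1. It is undecidable whether three UAVs cover all the corridors of a neighbor-communicable pattern, even if four UAVs are known to do so (Theorem 3). For two UAVs the question is decidable (Proposition 1).
2. **bCoverage** is NP-complete for two UAVs on neighbor-communicable graphs of pathwidth two (Theorem 4). So it stays hard when both proposed parameters are fixed.
3. For a neighbor-communicable pattern, the corridor of length m needs either at most C UAVs or at least m/2 − C, for a computable constant C. One can decide whether some fixed fleet covers all lengths (Proposition 3), although by the first result the least such fleet cannot be computed.
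4. This gap disappears without neighbor-communicability: for every integer k ≥ 2, some pattern needs Θ(m^{1/k}) UAVs (Theorem 5).

Section 2 gives the definitions and Section 3 the upper bounds. Section 4 recalls the problems that we reduce from, and Section 5 proves the lower bounds. Section 6 discusses related work.

## 2 Definitions

### 2.1 Topologic graphs and executions

We use the model of [CSS18], restricted to symmetric and reflexive moves.

**Definition 1 (Topologic graph).** A *topologic graph* G consists of a finite set V of nodes containing the base B, a symmetric and reflexive move relation →, and a symmetric communication relation ∼. It is *neighbor-communicable* if u → v implies u ∼ v for all u ≠ v.

The *move graph* is (V, →). Pathwidth and treewidth refer to the graph with the edges of both kinds. A node is *visible* if it is B or communicates with B, and *hidden* otherwise.

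**Definition 2 (Execution).** A *configuration* places n interchangeable UAVs on nodes, at most one on each node other than B, so that B and the occupied nodes induce a connected subgraph of (V, ∼). An *execution* is a sequence of configurations in which every UAV follows → at each step. It is *covering* if it starts and ends with all UAVs at B and occupies every node at some time.

We write fleet(G) for the least n that admits a covering execution, and ∞ if there is none. Larger fleets also cover G, since UAVs may wait at B.

A fleet *reaches* a node if some execution starting at the base occupies it. Executions can be reversed, so a fleet covers G if and only if it reaches every node.

### 2.2 Corridors

**Definition 3 (Corridor).** A *pattern* consists of a finite set F containing B, a non-empty finite set Q, and finitely many rules. For m ≥ 1, its *corridor* G_m has nodes F ∪ (Q × {0, …, m}). The node (u, i) lies in *cell* i, and F lies in cell 0. There are three kinds of rules.

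- A *periodic rule* joins (u, i) to (v, i+d) for all i such that both nodes exist, where d ∈ {0, 1} is fixed.
- A *boundary rule* joins two given nodes of cell 0, or joins (u, m) to (v, m).
- A *sight rule* sets B ∼ (u, i) for all i.

Each periodic or boundary rule specifies whether it creates move edges or communication edges.

A pattern is neighbor-communicable if all its corridors are. The pathwidth of G_m is at most |F| + 2|Q|.

### 2.3 Decision problems

**Definition 4 (Coverage problems).**

**bCoverage**:
- Input: a topologic graph G, and integers n and ℓ in unary;
- Output: yes if n UAVs have a covering execution of at most ℓ steps.

**CorridorCoverage(n)**:
- Input: a pattern;
- Output: yes if fleet(G_m) ≤ n for all m.

**FixedFleet**:
- Input: a pattern;
- Output: yes if there is an n such that fleet(G_m) ≤ n for all m.

## 3 Complexity: upper bounds

We use Büchi's theorem [Büc60] in the following form. Given a sentence of monadic second-order logic (MSO), the set of m for which it holds in ({0, …, m}, <) is ultimately periodic and can be computed.

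For a fixed pattern, a node of G_m is a position together with a label from a finite set, and → and ∼ are definable. The transitive closure of a definable relation on labelled positions is again definable.

### 3.1 Two UAVs

**Proposition 1.** *Given a pattern, the set of m with fleet(G_m) ≤ 2 is ultimately periodic and can be computed. Hence* **CorridorCoverage(2)** *is decidable.*

*Proof.* A *zone* is a component of the move graph restricted to the visible nodes. A configuration is *free* if both UAVs are on visible nodes.

Two free configurations are joined by an execution of free configurations if and only if they have the same number of UAVs in each zone. Necessity is clear. For sufficiency, take a path in a zone from a misplaced UAV to a place that lacks one, and advance the UAVs on this path, the front one first.

A configuration is *close* if the cells of the two UAVs differ by at most 3. In a configuration that is not free, the two UAVs communicate and neither is at B, so their cells differ by at most 1. Thus both ends of any step involving such a configuration are close.

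Call two close configurations *linked* if they are one step apart, or if they are free with the same number of UAVs in each zone. The reachable close configurations are exactly those joined to (B, B) by a chain of links. A close configuration is a labelled position, so they form a definable set.

Every maximal run of free configurations in an execution from the base starts with a close one. So a node is reached if and only if it belongs to a reachable close configuration, or to a zone occupied in a reachable configuration that is close and free. "Every node is reached" is therefore an MSO sentence. □

### 3.2 Sharing nodes

The next tool lets us ignore collisions when designing plans. Let W ⊆ V contain B. A *W-relaxed execution* starts at the base, moves one UAV at a time and obeys the connectivity constraint, but lets UAVs share the nodes of W.

**Proposition 2.** *Suppose that W induces a connected move graph and that every move edge between distinct nodes of W is a communication edge. If a W-relaxed execution with n UAVs occupies a node, then n+1 UAVs reach this node.*

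*Proof.* Add to the relaxed execution one UAV that stays at B, and let μ(v) be its current number of UAVs on v. We maintain a true configuration with numbers ρ(v). A *cluster* is a component of the move graph restricted to the nodes of W occupied in ρ. The invariant is:

- ρ = μ outside W;
- μ(v) > 0 implies ρ(v) > 0;
- every cluster is *balanced*, that is, ρ and μ have the same sum on it.

The invariant implies connectivity, because each cluster is connected for ∼ and contains a node occupied in μ. Consider a relaxed move from u to v ≠ u.

If u, v ∉ W, we copy the move.

If u ∉ W and v ∈ W, follow a move path in W from v to B, up to the first node z that is B or is empty in ρ. Shift one UAV along each edge of u, v, …, z simultaneously. The cluster of v gains one UAV in both counts.

If u, v ∈ W and ρ(v) > 0, then u and v are in the same cluster, and we do nothing.

In the remaining case, u ∈ W and ρ(v) = 0. First decrease μ(u) by one. Take a spanning tree of the cluster of u, rooted at u. The *excess* of a subtree is the sum of ρ − μ on it, so the whole tree has excess 1. Let z be a deepest node whose subtree has positive excess. Then ρ(z) > μ(z). Shift one UAV along each edge of z, …, u, v, and increase μ(v) by one.

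If z = B, then ρ(B) was at least 2, and B stays occupied. Otherwise we had ρ(z) = 1 and μ(z) = 0. The subtrees of the children of z then have excess 0, and so has the part of the tree outside the subtree of z. In both cases the new clusters are unions of balanced sets. □

### 3.3 Neighbor-communicable corridors

**Proposition 3.** *From a neighbor-communicable pattern one can compute a constant C and an ultimately periodic set A such that fleet(G_m) ≤ C for m ∈ A, and fleet(G_m) ≥ m/2 − C for m ∉ A. Hence* **FixedFleet** *is decidable for these patterns.*

*Proof.* Let Γ be the move graph that the periodic rules define on Q × ℤ, and call its infinite components *lanes*. A component containing (u, i) and (u, j) is invariant under the shift by j − i. So finite components have at most |Q| nodes, and every lane meets every cell. There are thus at most |Q| lanes. The shift permutes them, so each is invariant under the shift by p = |Q|!.

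Choose r ≥ p such that any two nodes of a lane whose cells differ by at most p are joined in Γ by at most r edges. Up to shifts there are finitely many such pairs. We can compute r because connectivity in Γ is decidable: the differences j − i for which (u, i) and (v, j) are connected form the empty set or a coset of a subgroup of ℤ, which is obtained from the cycles of the finite graph of rules.

Put E = |F| + (4r+2)|Q| and D = E + 2r + 1. In G_m, let R_0 = {B}. Let R_{s+1} be the set of nodes v for which there is a sequence B = w_0, …, w_t = v such that:

- consecutive nodes are at distance at most D in the move graph;
- each w_i with i < t belongs to R_s or communicates with a node of R_s.

These sets increase with s and are definable in MSO. Let A be the set of m such that R_{|Q|+1} contains all nodes.

**Fact 1.** *For m ∈ A, fleet(G_m) is bounded by a computable constant.*

*Proof.* The move graph is connected, so Proposition 2 applies with W = V. Let n_0 = 0 and n_{s+1} = 2n_s + D + 1. We show by induction that every node of R_s other than B is occupied in a relaxed execution with n_s UAVs.

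For v ∈ R_{s+1}, use two relay teams of n_s UAVs and a convoy of D+1 UAVs. Suppose that the convoy is gathered on w_i and one team keeps it connected. The other team goes to the node of R_s that serves w_{i+1}. The convoy spreads along a shortest move path to w_{i+1}, then gathers there, starting from the rear. The first team returns to B by reversing its moves. In the last stage the convoy only spreads. □

**Fact 2.** *If m ≥ 4r+2 and m ∉ A, then fleet(G_m) ≥ ⌊m/2⌋ − r.*

*Proof.* We may assume that the move graph of G_m is connected. Then Γ has no finite component, since a shifted copy would fit in cells 1 to m−1. So every node outside F is on a lane. Call cells r to m−r the *bulk*. By the choice of r, the bulk nodes of a lane are connected to each other inside that lane in G_m.

Let h = ⌊m/2⌋. For a set U of lanes, let G[U] be the move graph of G_m after deleting the nodes of cell h whose lane is not in U. A lane is *entered* if one of its bulk nodes is connected to B in G[U]. It is *served* if a sight rule links it to B, or a periodic communication rule links it to a lane of U. Starting from U = ∅, add lanes L_1, L_2, … one at a time, as long as some new lane is both entered and served.

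Suppose first that all lanes get added. We show by induction that every bulk node v of L_s is in R_s. Take a shortest path from B to v in G[{L_1, …, L_s}]. Call a node of this path *inner* if it lies in cells 2r+1 to m−2r−1.

Every inner node is on one of L_1, …, L_s. Otherwise, consider an inner node on another lane, say to the left of cell h; the other side is symmetric. From this node the path stays on that lane and must come to cell r in both directions. This subpath has more than 2r edges. Its ends are joined by at most r edges within cells 0 to 2r, which contradicts minimality.

By periodicity, each inner node is therefore within r moves of a node that communicates with B or with a bulk node of one of L_1, …, L_{s−1}. The path has at most E nodes that are not inner. So these nearby nodes form a sequence witnessing v ∈ R_s. Once all lanes are added, the same argument on a shortest path in G_m puts every node in R_{|Q|+1}. This contradicts m ∉ A.

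So the final set U misses a lane. In a covering execution, consider the first time at which a node w deleted from G[U] is occupied. One step earlier, all UAVs were in the component of B in G[U]. Hence every UAV now in cells r+1 to m−r−1 is on an entered lane.

Follow a communication path of occupied nodes from w to B. An entered lane outside U is not served. So, while the path is in those cells, its next node is neither B nor on a lane of U, and lies in the same or an adjacent cell. The path thus contains at least h − r UAVs. □

Let C be the maximum of 2r+1 and the constant of Fact 1. The two bounds follow.

Finally, a neighbor-communicable graph has a finite fleet if and only if its move graph is connected, since UAVs can advance in single file. So **FixedFleet** holds if and only if only finitely many m lie outside A and their corridors have connected move graphs. □

## 4 Counter machines and numerical matching

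### 4.1 Counter machines

A *two-counter machine* has finitely many states and two counters X and Y. Each state s either halts or carries one instruction on a counter Z ∈ {X, Y}:

- an *increment*: add 1 to Z and go to s′;
- a *test*: if Z > 0, subtract 1 from Z and go to s′; otherwise go to s″.

The run starts in a state s_0 with both counters at 0. We may assume that every state is accessible from s_0 in the control graph and that both counters occur in instructions.

**Theorem 1 ([Min67]).** *It is undecidable whether the run of a two-counter machine halts.*

It is then also undecidable whether the counters are unbounded, since a run known to be bounded can be simulated until it halts or repeats.

### 4.2 Numerical matching

**Theorem 2 ([HWW08]).** *The following problem is NP-complete, even with numbers in unary. Given 3q distinct positive integers a_i, b_i, c_i (1 ≤ i ≤ q) with Σa_i + Σb_i = Σc_i, can they be split into q triples (a_i, b_j, c_k) with a_i + b_j = c_k?*

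Let M be the largest number. Add M to each a_i and 3M to each b_i, and call the results s_1, …, s_{2q}. Add 4M to each c_i, and call the results t_1, …, t_q. The s_i are distinct, every t_j exceeds every s_i, and Σs_i = Σt_j.

A sum of two s_i can equal some t_j only if one comes from an a and the other from a b. So it is NP-hard to decide whether the s_i can be split into pairs with sums t_1, …, t_q.

## 5 Complexity: lower bounds

### 5.1 Undecidability for three UAVs

**Theorem 3.** **CorridorCoverage(3)** *is undecidable, even for neighbor-communicable patterns with fleet(G_m) ≤ 4 for all m.*

*Proof.* From a two-counter machine we construct a pattern such that three UAVs cover G_m if and only if some counter exceeds m during the run.

**Description of G_m.** Every move edge below is also a communication edge. Nodes are hidden unless declared visible.

Cell i contains visible nodes X_i, Y_i and w_i, and a visible node (s, i) for each state s. The move edges (s, i) – (s, i+1) form the *track* of s. The move edges w_i – w_{i+1} form the *lookout path*, and w_i communicates with every node of cell i.

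A *lock* from (u, v) to (u′, v′) consists of ten fresh nodes, arranged as follows. Horizontal edges are move edges, vertical edges are communication edges a_j ∼ b_j, and the nodes in brackets are visible.

```
u  --  a1  -- [a2] --  a3  -- [a4] --  a5  --  u'
       :       :       :       :       :
v  -- [b1] --  b2  -- [b3] --  b4  -- [b5] --  v'
```

For each state s with an instruction on a counter Z, each cell i contains one lock from ((s, i), Z_i). Its destination is given by this table.

| Instruction | Cell | Destination |
|---|---|---|
| increment | i < m | ((s′, i+1), Z_{i+1}) |
| increment | i = m | (w_m, Z_m) |
| test | i > 0 | ((s′, i−1), Z_{i−1}) |
| test | i = 0 | ((s″, 0), Z_0) |

The second and fourth rows use boundary rules. The locks of the second row are the *overflow locks*.

The set F consists of B, a node e with a move edge to B, and the interior nodes of four move paths:

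- e – α_1 – α_2 – X_0;
- e – β_1 – β_2 – β_3 – β_4 – Y_0;
- e – γ_1 – γ_2 – γ_3 – γ_4 – γ_5 – (s_0, 0);
- e – δ_1 – δ_2 – δ_3 – w_0.

The nodes e and α_2 are visible. In addition, α_2 communicates with β_2, β_3 and β_4, and β_3 communicates with all the γ_j.

Without the lookout path, the move graph is still connected. Removing e as well leaves B and four disjoint *branches*, one for each of the paths above.

**Intuition.** Two UAVs, the *markers*, store the counters by their positions. The third, the *head*, stores the state by its track. The entrance forces the three UAVs to take these three roles. A lock can then be crossed only by the head and a marker together. An overflow gives access to the lookout path, from which everything can be covered.

**Fact 3.** *If a fleet of at least two UAVs reaches a configuration with one UAV on the lookout path and the others on visible nodes outside it, then it covers G_m.*

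*Proof.* The first UAV can visit the whole lookout path. For any other node, take a shortest move path to it from the remaining UAVs that avoids the lookout path. One UAV follows this path while the first UAV keeps to the same cell. □

Four UAVs can advance in file to (e, δ_1, δ_2, δ_3), and then to (δ_1, δ_2, δ_3, w_0). Three of them then return to B, relayed by w_0. So fleet(G_m) ≤ 4. We now prove the equivalence for three UAVs.

(⇐) Suppose that a counter exceeds m. The UAVs pass through (e, B, B), (α_1, e, B) and (α_2, β_1, e). The second goes to β_3 and the third to (s_0, 0). Then the second goes to Y_0 and the first to X_0.

For each instruction, the head walks along its track to the cell of the relevant marker, and the two cross the lock side by side. They stay connected because each pair a_j, b_j contains a visible node. The first increment from the value m takes the head to w_m, and Fact 3 applies.

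(⇒) Consider a covering execution with three UAVs, and let T be the first time at which the lookout path is occupied. Before T, occupying δ_3 would take four UAVs. So at time T−1 some UAV, which we call the head, is on the node a_5 of an overflow lock. It has passed through γ_3. Let T_0 be the last time before T at which γ_3 is occupied.

**Fact 4.** *The configuration at time T_0 is (α_2, β_3, γ_3), and each UAV stays in its branch from T_0 to T−1.*

*Proof.* We may ignore the lookout path. The node γ_3 communicates only with the hidden nodes γ_2, γ_4 and β_3. Among these, only β_3 communicates with a visible node, namely α_2. This determines the configuration. By the choice of T_0, the UAV on γ_3 is the head, and it stays beyond γ_3 afterwards.

To leave its branch, a marker must occupy α_1 or β_1. Consider the first time at which this happens. The node e is then empty, and the only other node that could relay the marker is α_2 or β_2, in its own branch. So the marker would be disconnected. □

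Consequently, from T_0 to T−1, a UAV on a hidden node of a lock needs another UAV on the node opposite to it.

**Fact 5.** *Suppose that in this period a marker enters the node b_3 of a lock. Just before it enters and just after it leaves, the head and the marker are on (a_2, b_2) or (a_4, b_4) of that lock. In between, the head stays in {a_2, a_3, a_4}.*

*Proof.* The marker enters and leaves through b_2 or b_4, which are hidden. While it is on b_3, the nodes b_1 and b_5 are empty, so the head cannot occupy a_1 or a_5. □

Let H be the graph whose vertices are the machine configurations (s, x, y) with 0 ≤ x, y ≤ m, together with a vertex ⊤. Its arcs are the steps of the machine, where an increment from m leads to ⊤.

Call a time *quiet* if no node b_3 is occupied. Then no node a_3 is occupied either, and we read a vertex of H as follows.

- A head on the track of s gives the state s, and a marker on Z_i gives the value i.
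- In F, the head gives s_0 and a marker gives 0.
- In a lock, positions 1 and 2 are read as its origin, and positions 4 and 5 as its destination.
- If the head is on a_4 or a_5 of an overflow lock, the whole reading is ⊤.

A step between two quiet times does not change the reading. By Fact 5, during a marker's stay on a node b_3, and just before and after it, the head is in a lock of that marker. The other marker is therefore on no node b_3, and keeps its value. So the readings just before and just after the stay are equal, or are joined by an arc of H in one direction or the other.

The reading is (s_0, 0, 0) at time T_0 and ⊤ at time T−1. Every vertex of H has at most one outgoing arc, and ⊤ has none. Hence the property "the run from this vertex ends in ⊤" is preserved along arcs in both directions. It therefore holds for (s_0, 0, 0), which means that a counter exceeds m.

Thus three UAVs cover all the corridors if and only if the counters are unbounded. □

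In particular, testing short corridors gives no guarantee: the first length at which three UAVs fail is not bounded by any computable function of the pattern.

### 5.2 NP lower bound for two UAVs

With one UAV, **bCoverage** asks for a short closed walk through all nodes, which is polynomial on graphs of bounded treewidth. With treewidth one, two UAVs cannot get further than two moves from the base. The next case is already hard.

**Theorem 4.** **bCoverage** *is NP-complete for n = 2, even on neighbor-communicable graphs of pathwidth two whose move graph is a tree.*

*Proof.* Membership in NP is proved in [CSS18]. For hardness, take s_1, …, s_{2q} and t_1, …, t_q as in Section 4.2, and let K = 4q+1.

**Description of G.** For each i, a path of K edges, the *stem* i, goes from B to a node f_i. Attached to f_i are a leaf g_i and a path of Ks_i edges, the *arm* i. For each j, a path of Kt_j edges, the *ray* j, starts at B.

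All these edges are both move and communication edges. Moreover, B communicates with every node except the g_i. Each component of G − B is a path, possibly with one extra leaf, so G has pathwidth two. The bound is

ℓ = 4qK + 2KΣt_j + 4q.

**Intuition.** The UAVs must meet at each g_i, and they have almost no time to wait. Between two meetings they must therefore do equal amounts of work.

We prove that a pairing exists if and only if there is a covering execution of at most ℓ steps.

(⇒) For each pair with s_i + s_{i′} = t_j, the UAVs make the following round. They go in file to g_i and f_i in K+1 steps. The UAV on g_i visits arm i, passes through B, visits arm i′ and steps onto g_{i′}. This takes 2K + 2Kt_j + 2 steps. In the same time the other UAV returns to B, visits ray j, waits two steps at B, and goes to f_{i′}. Both then return to B in K+1 steps.

The UAVs share no node other than B. The round takes 4K + 2Kt_j + 4 steps, so the q rounds take ℓ steps.

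(⇐) When g_i is occupied, the other UAV is on f_i. Fix one such *meeting* for each i. The meetings cut the execution into 2q+1 *phases*. Assign each arm and each ray to the UAV and the phase in which its far end is first visited.

The *load* of a UAV in a phase is 2K (only K in the first and last phases), plus twice the number of edges of the arms and rays assigned to it in that phase. The load counts moves that the UAV must make during the phase.

All the loads add up to 2ℓ − 8q. So the two UAVs together have at most 8q < 2K steps that no load counts. This has two consequences.

First, the two loads of a phase are equal, because their difference is a multiple of 2K and is at most 8q.

Second, each UAV makes only one trip from B that reaches f_i, since another trip would add 2K uncounted steps. This trip contains meeting i and no other meeting. So arm i is assigned to a phase that begins or ends with meeting i, and a phase has at most two arms.

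The s_i are positive and distinct, so a phase with an arm and no ray cannot have equal loads. The 2q arms occupy at least q phases, and there are only q rays. Hence exactly q phases contain arms, each with two arms i, i′ and one ray j. Since t_j exceeds both s_i and s_{i′}, equality of the loads forces t_j = s_i + s_{i′}. □

### 5.3 Beyond neighbor-communicable graphs

Neighbor-communicability changes none of the complexities in [CSS18]. We now show that it is essential in Proposition 3.

**Theorem 5.** *For every integer k ≥ 2 there is a pattern, not neighbor-communicable, such that for all m ≥ 1,*

m^{1/k}/2 ≤ fleet(G_m) ≤ 4^k ⌈m^{1/k}⌉.

*Proof.*

**Description of G_m.** The *street* B – c_0 – c_1 – … – c_m is a path of edges of both kinds. For each *level* t ∈ {2, …, k}, cell i contains a visible *post* p^t_i and a *door* d^t_i. The edges c_i – d^t_i and d^t_i – p^t_i are move edges only.

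Level t has *direction* σ_t = (−1)^{k−t}. The remaining communication edges are the following, whenever both ends exist:

- p^t_i ∼ c_i;
- d^t_i ∼ p^t_{i−σ_t} and d^t_i ∼ p^{t+1}_i;
- d^k_0 ∼ B.

**Intuition.** A post can be taken or left only while the previous post of its level, or the post above it, is occupied. Each level thus spreads in one direction. A group that advances at one level needs the level below to fetch the UAVs left behind. Each level multiplies the range by a factor of the order of the fleet size.

**Lower bound.** Consider an execution with n UAVs, and let x_1 ≤ … ≤ x_n be their cells in sorted order. Each x_r changes by at most 1 at each step.

**Fact 6.** *Let 1 ≤ t ≤ k and 1 ≤ a ≤ b ≤ m. Suppose that during a time interval I no post of level above t is occupied in cells a to b, and that some x_r takes both values a and b. Then b − a < (2n)^t.*

*Proof.* For t = 1, no visible node of these cells is occupied. At some time a UAV is in cell ⌊(a+b)/2⌋. Its communication path to B contains at least ⌊(b−a)/2⌋ + 1 UAVs, so b − a < 2n.

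Let t ≥ 2. We treat σ_t = +1, the other case being its mirror image. By shortening I and reversing time if needed, we may assume that x_r = a at the start of I. Put Δ = 2(2n)^{t−1}, and suppose that b − a ≥ nΔ. We show by induction on j ≤ r that x_j < a + jΔ throughout I. For j = r, this contradicts the fact that x_r takes the value b.

Let y = a + (j−1)Δ. The UAVs of rank below j stay to the left of cell y, and x_j ≤ y at the start. Suppose that x_j reaches y + Δ. Choose a subinterval I′ in which x_j goes from y+1 to y+Δ and is never below y+1. Cell y is empty throughout I′.

Suppose that a post of level t in cells y+1 to y+Δ−1 is occupied at some time of I′. Let z be the leftmost cell where this happens. Then p^t_{z−1} is empty throughout I′, and so is p^{t+1}_z if it exists. Hence d^t_z is never occupied during I′, and p^t_z is occupied throughout I′. But at the end of I′ no UAV is in cells y to y+Δ−1, a contradiction.

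So the statement for t−1 applies to I′ and cells y+1 to y+Δ−1. It gives Δ − 2 < (2n)^{t−1}, which is false. □

In a covering execution, x_n takes the values 1 and m. Fact 6 with t = k gives m ≤ (2n)^k.

**Upper bound.** Let s = ⌈m^{1/k}⌉, and let W be the street, including B. By Proposition 2, it suffices to give W-relaxed executions.

In these executions, a UAV that steps on a door crosses it at the next move. We may then also let UAVs share posts: the surplus UAVs of p^t_i actually wait on c_i, where the post keeps them connected.

**Fact 7.** *Let 1 ≤ e < t ≤ k, let i and j be cells with 0 < σ_t(j−i) ≤ s^e, and let N ≥ 4^e s and z ≥ 1. Suppose that p^t_i stays occupied and that N+z UAVs are on c_i. These UAVs can move so that z of them are on p^t_j and N are on c_j.*

We call this an *e-hop* at level t. Like every execution, it can be reversed.

*Proof.* For e = 1, at most s+1 UAVs spread along the street from c_i to c_j. At most s−1 others take, in order, the posts of level t strictly between i and j. Then z UAVs enter p^t_j. The intermediate posts are left in reverse order, and the N UAVs gather on c_j, starting from the rear.

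For e ≥ 2, cut the way from i to j into g ≤ s pieces of length at most s^{e−1}. A *march* performs the corresponding (e−1)-hops and leaves one UAV on the post at the end of each. Any 4^{e−1}s or more UAVs at the destination can perform the reverse march, which collects these g UAVs. We proceed as follows.

1. All N+z UAVs march at level t from i to j, and the last hop puts z additional UAVs on p^t_j.
2. Exactly 4^{e−1}s UAVs perform the reverse march. The z UAVs stay on p^t_j, and N − g − 4^{e−1}s UAVs stay on c_j.
3. One UAV of c_j takes p^{t−1}_j, whose door communicates with p^t_j.
4. The other UAVs of c_j march at level t−1 from j to i. The direction is correct because σ_{t−1} = −σ_t.
5. All the UAVs now on c_i perform the reverse of that march. Then the UAV on p^{t−1}_j returns to c_j.

The marches have enough UAVs if N ≥ 2·4^{e−1}s + 2s + 1, which follows from N ≥ 4^e s. A waiting UAV is always on a post, or on c_i or c_j while the post of level t in that cell is occupied. So it stays connected. □

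Now send 4^{k−1}s + s + 1 UAVs to c_0, and one of them on to p^k_0. Since m ≤ s^k, any cell j is attained by at most s successive (k−1)-hops at level k. Taking the posts p^{k−1}_j, …, p^2_j in turn then visits the rest of cell j. By Proposition 2, fleet(G_m) ≤ 4^{k−1}s + s + 2 ≤ 4^k s. □

## 6 Related work

Tateo et al. [TBR+18] proved that connected reachability is PSPACE-complete on undirected graphs. Charrier et al. [CQSS20] obtained the same result for coverage, and Calviac et al. [CSS23] for path finding in three-dimensional grids. These results concern a single graph and a fleet that grows with the input.

Bounded coverage was known to be NP-hard for one UAV on grid graphs [CQSS19], which have unbounded treewidth. Without a connectivity constraint, it is NP-hard on trees when the number of robots is part of the input [FGKP06, ACD+22]. Theorem 4 fixes both parameters. It contrasts with the algorithm of Mutzari, Aumann and Kraus [MAK25] for robots that occupy a connected subgraph, which is fixed-parameter tractable in the number of robots, the treewidth and the maximum degree. In our instances, every node but the base has at most four neighbors.

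The closest work to Theorem 3 is the parametrized verification of Rubin [Rub15] and Aminof et al. [AMRZ15]. The latter prove undecidability for robots with local sensing, and decidability when the robots take a bounded number of turns. Their robots run programs that are part of the input. Ours are interchangeable, have no internal state and can undo every move, so the simulation has to be enforced by connectivity.

Several of our ingredients are borrowed. Storing counters in the positions of agents is classical, and the argument that backward steps of a deterministic machine are harmless goes back to Post [Pos47]. The lookout path is a local version of the node that communicates with all others in [CSS18]. The entrance and the locks develop the idea, used there for neighbor-communicable graphs, of synchronizing UAVs by choosing which one sees the base. Within one level, the posts of Theorem 5 follow the rule of Bennett's reversible pebble game [Ben89], except that our pebbles must also be carried to their place.

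## 7 Conclusion

A narrow environment and a small fleet do not make connected coverage easy. Two UAVs make the bounded problem NP-complete at pathwidth two, and three make coverage of all the corridors of a pattern undecidable. Neither number can be lowered, the first unless P = NP. For neighbor-communicable patterns, the order of growth of the fleet can still be computed.

Two questions remain open. We have not classified the growth rates of arbitrary patterns, and we do not know whether **FixedFleet** is decidable for them. Our upper bounds also rely on symmetric moves and hovering, whereas the lower bounds hold a fortiori in the directed model of [CSS18].
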